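# Root n estimates of integrated squared density derivatives without a cutoff frequency, and their computing cost under lattice hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample of size $n$ is drawn from a density $f$ on $\mathbb R^D$ with characteristic function $\phi_f$, and its integrated squared $k$th derivative $\theta_k$ is to be estimated. An estimate with no cutoff frequency is shown to attain the information bound whenever $|\phi_f|$ is integrable against $(1+|\lambda|)^{2k}\{\log(e+|\lambda|)\}^{1/2}$. Among monotone doubling weights, this is the smallest that permits root $n$ estimation.

The main results concern computing time, for densities supported in a fixed cube. Their lower bounds assume that worst-case bounded distance decoding in lattices takes exponential time. For $\theta_0$ on the line and the weight $\{\log(e+|\lambda|)\}^r$, $r\ge1/2$, an efficient estimate exists, but the best rate of a polynomial-time estimate is exactly $(\log n\log\log n)^{-2r}$. For the weight $(1+|\lambda|)^s$, $s>2k$, an efficient estimate can be computed in time $O(n^{1+D/(2s)})$. If the lattice problem is also exponentially hard for quantum algorithms, every root $n$ estimate needs a time exponent of at least $c(D/s)/\log(2+D/s)$. Under that hypothesis, efficient estimation of $\theta_0$ simultaneously for all $s>0$ is possible, but not in polynomial time.

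*Key words and phrases.* Density derivative, characteristic function, information bound, adaptation, Barron space, computational lower bound, lattice.

## 1. Introduction and motivation

Let $X_1,\dots,X_n$ be independent with density $f$ on $\mathbb R^D$, and let $\phi_f(\lambda)=\int\exp(i\lambda\cdot x)f(x)\,dx$. For an integer $k\ge0$, put
$$\theta_k=\theta_k(f)=(2\pi)^{-D}\int|\lambda|^{2k}|\phi_f(\lambda)|^2\,d\lambda. \tag{1.1}$$
When $D=1$ this is $\int\{f^{(k)}\}^2$, a quantity needed in rank procedures and in bandwidth selection. Throughout, $D$, $k$ and $f$ stay fixed as $n\to\infty$. An estimate $\hat\theta_n$ is *efficient* at $f$ if
$$\hat\theta_n-\theta_k=L_n+o_p(n^{-1/2}),\qquad L_n=\frac2n\sum_{i=1}^n\{(-\Delta)^kf(X_i)-\theta_k\}. \tag{1.2}$$
The variance of $L_n$ is the nonparametric information bound.

Bickel and Ritov (1988) found that the smoothness threshold for efficiency on the line is $2k+1/4$. For $\theta_0$ in dimension $D$, Laurent (1996) obtained efficiency above smoothness $D/4$. Efromovich and Low (1996) and Giné and Nickl (2008) removed the need to know the smoothness. Recent work on adaptation is described by Cleanthous, Georgiadis and Lepski (2024).

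Following Chiu (1991), Wu (1995) worked with the sample characteristic function
$$\tilde\phi(\lambda)=n^{-1}\sum_{j=1}^n\exp(i\lambda\cdot X_j).$$
He substituted it in (1.1) up to a cross-validated cutoff frequency, on the ground that little but noise lies beyond. For $D=1$ he proved efficiency when $|\phi_f(\lambda)|=O(|\lambda|^{-p})$ with $p>2k+1$.

That condition makes $\int|\lambda|^{2k}|\phi_f|$ finite, and it is natural to ask whether an integral condition of this kind is enough. Such conditions define the Wiener algebra and the spaces of Barron (1993). They do not demand more derivatives as $D$ grows. They also allow isolated sidelobes of $\phi_f$ at arbitrarily high frequencies, which a cutoff discards. Two questions arise: can the data reveal these sidelobes, and can any feasible computation find them?

This paper answers both, the second under hypotheses of the kind used in lattice cryptography.

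1. The data do reveal them. One estimate is efficient under a condition only a factor $(\log|\lambda|)^{1/2}$ stronger than $\int|\lambda|^{2k}|\phi_f|<\infty$, and the factor is necessary (Theorem 2.1).
2. For compactly supported densities and a polynomial weight of order $s>2k$, the best time exponent of an efficient estimate is determined up to a factor of order $\log(2+D/s)$. It is nearly proportional to $D/s$ when that ratio is large. The lower bound assumes exponential quantum hardness of a worst-case lattice problem (Theorem 2.2).
3. For $\theta_0$, compactly supported densities on the line and logarithmic weights, the best polynomial-time rate is determined exactly. It is logarithmic even when the information bound is attainable. Here classical hardness suffices (Theorem 2.3).

The first result is the easy one. It is a density version, at the limiting weight, of the finding of Cai and Low (2005) that thresholding estimates a quadratic functional efficiently over sparse Gaussian sequence classes. Ammous, Dedecker and Duval (2024) threshold $\tilde\phi$ for density estimation.

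The other two results are the main contribution. The computational lower bounds of Berthet and Rigollet (2013), Bruna, Regev, Song and Tang (2021) and Gupte, Vafa and Vaikuntanathan (2022) concern problems of growing dimension. We know of no earlier computational obstruction to attaining an information bound at a fixed density in a fixed dimension.

The idea of hiding a lattice problem in the frequency of a univariate density is due to Regev (2004). For lattices of dimension $d$ he needs frequencies up to $2^{O(d^2)}$. The reductions of Brakerski et al. (2013) and Gama et al. (2016) lead to cyclic groups of order $d^{O(d)}$, and the lower bound in Theorem 2.3 is close to theirs in spirit. Polynomial weights require frequencies of size only $2^{O(d)}$. We reach that size by accepting an exponentially weak signal and passing through a tower of random sublattices. This combines the quantum step of Regev (2009) with sparsification in the manner of Khot (2005). Towers of lattices appear in Aggarwal et al. (2015). An exponent of the same form as ours was obtained for average-case $k$-SUM by Brakerski, Stephens-Davidowitz and Vaikuntanathan (2021).

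Section 2 gives the procedure, its rationale, the theorems and two modifications that run in polynomial time. Section 3 contains the proofs. The results are asymptotic, and no simulations are reported.

## 2. The proposed procedure and the theoretical results

Put
$$t_n(\lambda)=\{\kappa n^{-1}\log(e+|\lambda|)\}^{1/2},\qquad\kappa=64(2k+D+1).$$
The constant $\kappa$ is chosen for ease of proof. The estimate is
$$\tilde\theta_k=(2\pi)^{-D}\int_{\hat A}|\lambda|^{2k}|\tilde\phi(\lambda)|^2\,d\lambda,\qquad \hat A=\{\lambda:|\tilde\phi(\lambda)|>t_n(\lambda)\}. \tag{2.1}$$

### 2.1. The rationale

Wu's cross-validation score can be written as $\int_A|\lambda|^{2k}\{2/(n+1)-|\tilde\phi(\lambda)|^2\}\,d\lambda$, minimized over intervals $A=[-\Lambda,\Lambda]$. Replacing $2/(n+1)$ by $t_n^2(\lambda)$ and minimizing over all sets gives $\hat A$. The logarithm pays for searching among many frequencies.

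The set $\hat A$ can contain frequencies exponentially large in $n$. It is easy to check whether a given frequency belongs to $\hat A$. The difficulty is to find those that do. The lower bounds below show that any accurate estimate of $\theta_k$, however constructed, can be turned into a method for finding a hidden frequency.

### 2.2. The main theoretical results

A *weight* is a nondecreasing function $w$ on $[0,\infty)$ with $w(\lambda)\ge\max(1,\lambda^k)$ and $w(2\lambda)\le Cw(\lambda)$ for some $C$. It has *index* $s$ if $\log w(\lambda)/\log\lambda\to s$. Let $\mathcal F(w)$ be the set of densities with
$$\int w(|\lambda|)\,|\phi_f(\lambda)|\,d\lambda<\infty,$$
and let $\mathcal F_c(w)$ consist of those that vanish outside $[-1,1]^D$. The critical weight is
$$w_*(\lambda)=(1+\lambda)^{2k}\{\log(e+\lambda)\}^{1/2}.$$
An estimate *has rate* $\varepsilon_n$ on a class if $\hat\theta_n-\theta_k(f)=O_p(\varepsilon_n)$ at each fixed $f$ in the class. No uniformity is required, so each lower bound below yields a single density at which the estimate fails.

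**THEOREM 2.1.** (i) *For every $f\in\mathcal F(w_*)$,*
$$nE(\tilde\theta_k-\theta_k-L_n)^2\to0.$$
*Hence $\tilde\theta_k$ is efficient, and $nE(\tilde\theta_k-\theta_k)^2\to4\operatorname{Var}\{\Delta^kf(X_1)\}$.*

(ii) *If $w$ is a weight with $\liminf_{\lambda\to\infty}w(\lambda)/w_*(\lambda)=0$, no estimate has rate $n^{-1/2}$ on $\mathcal F_c(w)$.*

Part (i) needs no tail condition and covers every density for which Wu (1995) proved efficiency.

We now count computing time. An estimate *runs in time* $O(n^\tau)$, where $\tau\ge1$, if a randomized algorithm with access to the binary digits of the observations produces it in that many bit operations.

For a lattice $\Gamma\subset\mathbb R^d$ of full rank, let $m(\Gamma)$ be the length of a shortest nonzero vector. The *decoding problem* is as follows: given a rational basis of $\Gamma$ and a rational point within distance $m(\Gamma)/d$ of $\Gamma$, find the nearest lattice point. The dimension $d$ is unrelated to $D$.

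**CONDITION (L).** For some $c>0$, no randomized algorithm running in time $O(2^{cd})$ solves every instance of the decoding problem of at most $d^{1/c}$ bits with probability at least $2/3$.

**CONDITION (LQ).** The same holds for quantum algorithms.

These are unproved worst-case hypotheses. Each follows from the corresponding hardness of approximating $m(\Gamma)$ within a factor $d^{3/2}$ [Lyubashevsky and Micciancio (2009)]. We know of no algorithm that violates either.

**THEOREM 2.2.** *Let $w$ be a weight of index $s$ with $\inf w/w_*>0$.*

(i) *If $s>0$, then for each $\tau>1+D/\{4(s-k)\}$ there is an estimate that runs in time $O(n^\tau)$ and is efficient at every $f\in\mathcal F_c(w)$.*

(ii) *Assume Condition (LQ). If an estimate runs in time $O(n^\tau)$ and has rate $n^{-\rho}$ on $\mathcal F_c(w)$ for some $\rho>0$, then $s>0$ and*
$$\tau\ge c_*\,\rho\,\frac{D/s}{\log(2+D/s)}. \tag{2.2}$$
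*The constant $c_*>0$ depends only on the constant in Condition (LQ).*

Since $s\ge2k$, the bound in (i) is at most $1+D/(2s)$.

**THEOREM 2.3.** *Let $D=1$, $k=0$ and $w(\lambda)=\{\log(e+\lambda)\}^r$ with $r>0$. Put*
$$r_n=(\log n\,\log\log n)^{-2r}.$$

(i) *There is an estimate that runs in time $n(\log n)^{O(1)}$ and has rate $r_n$ on $\mathcal F_c(w)$.*

(ii) *Under Condition (L), no polynomial-time estimate has a rate $\varepsilon_n=o(r_n)$ on $\mathcal F_c(w)$.*

For $r\ge1/2$, the estimate (2.1) is efficient on this same class.

**REMARK 2.1.** Take $D=1$, $k=0$ and $w_s(\lambda)=(1+\lambda)^s$. Each class $\mathcal F_c(w_s)$, $s>0$, has an efficient polynomial-time estimate, and (2.1) is efficient on all of them at once. Under Condition (LQ), letting $s\to0$ in (2.2) shows that no single polynomial-time estimate has rate $n^{-1/2}$ on all of them.

**REMARK 2.2.** Fix $k$ and $s>2k$. On $\mathcal F_c(w_s)$ the information bound is attained in every dimension. Under Condition (LQ), the best time exponent lies between constant multiples of $D/\log D$ and $D$ for large $D$. We have not closed this logarithmic gap.

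### 2.3. Two modifications of the proposed procedure

The first modification gives Theorem 2.2(i). It restricts (2.1) to a finite grid:
$$\tilde\theta_{k,\Lambda}=2^{-D}\sum_{\lambda\in\hat A\cap\pi\mathbb Z^D,\ |\lambda|\le\Lambda}|\lambda|^{2k}|\tilde\phi(\lambda)|^2. \tag{2.3}$$

The second gives Theorem 2.3(i). It searches $n^{\Theta(\log\log n)}$ frequencies in nearly linear time. It combines the collision method of Blum, Kalai and Wasserman (2003) and Wagner (2002) with the search of Goldreich and Levin (1989). Feldman et al. (2009) treat a Boolean counterpart of this search problem.

Write $\mathbf e(x)=\exp(2\pi ix)$ and let $\mathbb Z_Q$ denote the integers modulo $Q$. Put
$$M=2^{\lfloor(\log_2n)/4\rfloor},\quad T=\lfloor\tfrac12\log_2\log n\rfloor,\quad N=M^T,\quad\alpha=(\log n)^{-2\lceil r\rceil-1}.$$
Bin the data by $U_i=\lfloor N(X_i+1)/2\rfloor\in\mathbb Z_N$. For complex measures $\nu,\nu'$ on $\mathbb Z_Q$, where $M$ divides $Q$, define their *merge* by
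$$(\nu\,\square\,\nu')(x)=M\sum_{u\in\mathbb Z_Q}\nu(u+Mx)\overline{\nu'(u)},\qquad x\in\mathbb Z_{Q/M}. \tag{2.4}$$

Each residue class $\mathcal C=\{h\in\mathbb Z_N:h\equiv c\bmod 2^j\}$, $2^j\le N$, receives a score. A *leaf* is the measure
$$M^{-1}\sum_i\mathbf e(cV_i/N)\,\delta_{U_i+V_i},$$
where the sum runs over $M$ observations and the $V_i$ are independent and uniform on the subgroup $(N/2^j)\mathbb Z_N$. Merge $2^T$ leaves along a complete binary tree. The result is a measure on $\mathbb Z_1$, that is, a number. The score $\hat Z(\mathcal C)$ is the real part of the average of $\lfloor n^{1/2}\rfloor$ such numbers, with all leaves built from disjoint observations.

Start from $\mathcal C=\mathbb Z_N$. Discard a class if $\hat Z(\mathcal C)<\frac23\alpha^{2^T}$, and otherwise examine its two subclasses modulo $2^{j+1}$. Let $S$ be the set of singletons that survive. The estimate is
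$$\hat\theta_0=\frac12\sum_{h\in S}\Big|n^{-1}\sum_{i=1}^n\mathbf e(-hU_i/N)\Big|^2. \tag{2.5}$$
It is set to zero if the search exceeds $n$ steps or if $|S|>\alpha^{-2}$.

## 3. Proofs

We write $\phi$ for $\phi_f$. The letters $c,C$ denote positive constants that do not depend on $n$ or $d$. Every weight satisfies
$$\max\{w(\lambda+\mu),\,w(\lambda\mu)\}\le Cw(\lambda)(1+\mu)^C,\qquad\lambda,\mu\ge0. \tag{3.1}$$
If $f\in\mathcal F_c(w)$, then $f=\chi f$ for some $\chi\in C_c^\infty$, so $\phi=(2\pi)^{-D}\phi*\phi_\chi$. Since $\phi_\chi$ decreases rapidly, (3.1) gives
$$\sup_\lambda w(|\lambda|)|\phi(\lambda)|+\sum_{\lambda\in\pi\mathbb Z^D}w(|\lambda|)|\phi(\lambda)|<\infty. \tag{3.2}$$

**PROOF OF THEOREM 2.1(i).** To allow for rounding later, we use only that
$$\{|\tilde\phi|>2t_n\}\subset\hat A\subset\{|\tilde\phi|>t_n\}. \tag{3.3}$$
Fix $\lambda$, and put $W=\tilde\phi-\phi$ and
$$R=|\tilde\phi|^2I[\lambda\in\hat A]-|\phi|^2-2\operatorname{Re}(\bar\phi W).$$
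By Fourier inversion, $\tilde\theta_k-\theta_k-L_n=(2\pi)^{-D}\int|\lambda|^{2k}R\,d\lambda$. Hoeffding's inequality gives $P(|W|>x)\le4\exp(-nx^2/4)$, and hence $E|W|^8\le Cn^{-4}$. Write $\|\cdot\|$ for the $L^2(P)$ norm.

On $\{\lambda\in\hat A\}$ we have $R=|W|^2$, and otherwise $R=|W|^2-|\tilde\phi|^2$. So $|R|\le|W|^2+4t_n^2$, and $n^{1/2}\|R\|\to0$ for each $\lambda$.

To obtain a dominating function, consider three cases.

- If $\lambda\notin\hat A$, then $|\phi|\le2t_n+|W|$, so $|R|\le|\phi|(2t_n+3|W|)$.
- If $\lambda\in\hat A$ and $|\phi|\ge t_n/2$, we use $\||W|^2\|\le C/n\le Cn^{-1/2}|\phi|$.
- If $\lambda\in\hat A$ and $|\phi|<t_n/2$, then $|W|>t_n/2$. The Cauchy–Schwarz inequality gives
$$\big\||W|^2I[|W|>t_n/2]\big\|\le Cn^{-1}(e+|\lambda|)^{-\kappa/64}.$$

Therefore
$$n^{1/2}\|R\|\le C\{\log(e+|\lambda|)\}^{1/2}|\phi(\lambda)|+C(e+|\lambda|)^{-2k-D-1}.$$
The right side is integrable against $|\lambda|^{2k}$. Minkowski's inequality and dominated convergence finish the proof. □

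**PROOF OF THEOREM 2.2(i).** Expand $f$ and its derivatives in Fourier series on $[-1,1]^D$. The formulas for $\theta_k$ and $L_n$ then hold with $(2\pi)^{-D}d\lambda$ replaced by $2^{-D}$ times counting measure on $\pi\mathbb Z^D$. By (3.2), the preceding proof applies to the terms of (2.3) with $|\lambda|\le\Lambda$.

The other terms contribute to the $L^2(P)$ norm of the remainder at most
$$\sum_{|\lambda|>\Lambda}|\lambda|^{2k}\{|\phi|^2+2n^{-1/2}|\phi|\}\le\Lambda^{-2(s-k)+o(1)}+o(n^{-1/2}).$$
This is $o(n^{-1/2})$ if $\Lambda=n^b$ with $b>1/\{4(s-k)\}$. There are $O(n^{bD})$ frequencies. Computing each $\tilde\phi(\lambda)$ to $O(\log n)$ digits takes time $n(\log n)^{O(1)}$, ensures (3.3) and makes rounding negligible. □

**REMARK 3.1.** Some complexity hypothesis is needed for the lower bounds. Take $\Lambda=\infty$ in (2.3). The grid points in $\hat A$ have $O(n)$ digits, and membership can be checked in polynomial time. Their expected number is $O(n^{1/2})$, because $P(\lambda\in\hat A)\le2|\phi|/t_n+P(|W|>t_n/2)$. If P = NP, up to $n$ of them could be listed in polynomial time, giving an efficient polynomial-time estimate on $\mathcal F_c(w_*)$.

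**PROOF OF THEOREM 2.3(i).** For a measure $\nu$ on $\mathbb Z_Q$, put $\hat\nu(h)=\sum_u\nu(u)\mathbf e(-hu/Q)$. Let $p$ be the law of $U_1$. Since $f$ is bounded, $p(u)\le A/N$ for a constant $A\ge1$. Integrating the Fourier series of $f$ over the bins gives
$$\sum_h|\hat p(h)|\le\sum_{l\in\mathbb Z}|\phi(\pi l)|\le C. \tag{3.4}$$

*Binning error.* Let $f_N$ be the average of $f$ on each bin, so that $\int f_N^2=\frac12\sum_h|\hat p(h)|^2$. By (3.2),
$$0\le\theta_0-\int f_N^2\le\sup_{|y|\le2/N}\int\{f(x+y)-f(x)\}^2dx\le C\int\min(1,\lambda^2/N^2)|\phi|^2\le Cw(N^{1/2})^{-2}.$$
This is $O(r_n)$, since $\log N\asymp\log n\log\log n$.

*Mean of the score.* From (2.4),
$$\widehat{\nu\,\square\,\nu'}(h)=\sum_{h'\equiv h\ (\mathrm{mod}\ Q/M)}\hat\nu(h')\overline{\hat\nu'(h')}.$$
The mean of a leaf has transform $\hat p(h)I[h\in\mathcal C]$, and disjoint subtrees are independent. So $Z(\mathcal C)=E\hat Z(\mathcal C)$ is obtained from this transform by $T$ rounds of squaring moduli and adding in groups. It follows that
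$$\max_{h\in\mathcal C}|\hat p(h)|^{2^T}\le Z(\mathcal C)\le\Big\{\sum_{h\in\mathcal C}|\hat p(h)|\Big\}^{2^T}. \tag{3.5}$$

*Variance of the score.* At each node of a tree, $|\nu|\le\nu^+$, where $\nu^+$ is built in the same way without the factors $\mathbf e(cV_i/N)$. Consider the inequality, on $\mathbb Z_Q$,
$$E\nu^+(x)\nu^+(y)\le B\{Q^{-2}+I[x=y]/(MQ)\}. \tag{3.6}$$
It holds at a leaf with $B=A^2$. If it holds at two independent children, substitution in (2.4) bounds the corresponding moment at their parent by
$$B^2\{(1+2/M)(Q/M)^{-2}+I[x=y]/Q\}.$$
So (3.6) holds at the parent with $Q/M$ and $2B^2$ in place of $Q$ and $B$. The total mass of $\nu^+$ at any node therefore has second moment at most $(2A^2)^{2^T}=n^{o(1)}$. Also $\alpha^{2^T}=n^{-o(1)}$. By Chebyshev's inequality, uniformly in $\mathcal C$,
$$P\{|\hat Z(\mathcal C)-Z(\mathcal C)|>\tfrac14\alpha^{2^T}\}\le n^{-1/2+o(1)}. \tag{3.7}$$

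*The search.* Call $\mathcal C$ heavy if $\sum_{h\in\mathcal C}|\hat p(h)|\ge\alpha/3$. By (3.4), the root and the children of heavy classes form a nonrandom family of $O(\alpha^{-1}\log N)$ classes. With probability tending to one, the event in (3.7) occurs for none of them. In that case, (3.5) and induction show that only heavy classes survive and only members of this family are examined. Moreover,
$$\{h:|\hat p(h)|\ge\alpha\}\subset S\subset\{h:|\hat p(h)|\ge\alpha/3\}.$$
The omitted terms of $\sum|\hat p(h)|^2$ total $O(\alpha)$. The sampling error in (2.5) is $O_p(\alpha^{-1}n^{-1/2})$. Both are of smaller order than $r_n$.

*Time.* Each measure is stored as a list of atoms of modulus $1/M$. The length of the list is $M$ times the mass of $\nu^+$, so its mean is at most $Mn^{o(1)}$. After sorting by residue modulo $M$, a merge costs the lengths of its input and output, up to logarithmic factors. Scoring the whole family thus takes expected time $n^{3/4+o(1)}$, and the time limit is exceeded with probability $o(1)$. Evaluating (2.5) takes time $n(\log n)^{O(1)}$. □

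For the lower bounds we use a fixed smooth density. Put $E(x)=\exp(-1/x)$ for $x>0$ and $E(0)=0$. Define
$$\psi(x)=\frac{E(1-|x|)}{E(1-|x|)+E(|x|)}\quad(|x|\le1),\qquad \psi(x)=0\quad(|x|>1),$$
and let $f_0(x)=\prod_{j=1}^D\psi(x_j)$, with characteristic function $\phi_0$.

The function $f_0$ is even and belongs to $C_c^\infty$. It is at least $2^{-D}$ on $[-\frac12,\frac12]^D$, and $\sum_{j\in\mathbb Z^D}f_0(x+j)=1$. Hence $\phi_0(2\pi j)=0$ for nonzero $j\in\mathbb Z^D$. Also $\phi_0\ge c$ on $[-\pi,\pi]^D$, because $\int\psi(x)\cos(\lambda x)\,dx\ge\int\psi(x)\cos(\pi x)\,dx>0$ for $|\lambda|\le\pi$.

Consider series $q(x)=\sum_lc_l\cos(2\pi l\cdot x)$, with one $l$ from each pair $\pm l$ of nonzero integer vectors. Put $\|q\|_w=\sum_lw(|l|)|c_l|$ and $f_q=f_0(1+q)$. If $\|q\|_w\le1/2$, then $f_q\in\mathcal F_c(w)$ by (3.1).

**LEMMA 3.1.** *Suppose $\hat\theta_n$ has rate $\varepsilon_n$ on $\mathcal F_c(w)$. There exist $B,\eta>0$ and a finite series $q_0$ with rational coefficients and $\|q_0\|_w+\eta\le1/2$, such that*
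$$P_{f_q}\{|\hat\theta_n-\theta_k(f_q)|>B\varepsilon_n\}\le1/20 \tag{3.8}$$
*whenever $n\ge B$ and $\|q-q_0\|_w\le\eta$. If $\|g\|_w\le\eta$ and $g$ contains only frequencies $|l|\ge N^{1/2}$, then for every fixed $A$,*
$$\theta_k(f_{q_0+g})-\theta_k(f_{q_0})=\theta_k(f_0g)+O(N^{-A}). \tag{3.9}$$

**PROOF.** The ball $\{\|q\|_w\le1/2\}$ is complete. On it, $q\mapsto f_q$ is continuous in $L^1$, and $\theta_k(f_q)$ is continuous because $w(\lambda)\ge\lambda^k$. The probability in (3.8) is therefore lower semicontinuous in $q$.

For each integer $B$, the set of $q$ satisfying (3.8) for all $n\ge B$ is closed. These sets cover the ball. By Baire's theorem one of them has interior, and finite rational series are dense.

The cross term omitted from (3.9) is $2\int g\,f_0\,(-\Delta)^kf_{q_0}$. The function multiplying $g$ is a fixed member of $C_c^\infty$, so its Fourier transform decreases faster than any power. □

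**PROOF OF THEOREM 2.1(ii).** Suppose that an estimate has rate $n^{-1/2}$, and apply Lemma 3.1. Let $N\to\infty$ through integers with $w(N)/w_*(N)\to0$. Put
$$a=\eta/w(2N),\qquad n=\lfloor(\log N)/(4a^2)\rfloor,\qquad g_h(x)=a\cos(2\pi hx_1),\quad N<h\le2N.$$
We have $\theta_k(f_0g_h)\ge\int\{\partial_1^k(f_0g_h)\}^2\ge ca^2N^{2k}$ and $a\ge cN^{-C}$. So (3.9) gives
$$n^{1/2}\min_h\{\theta_k(f_{q_0+g_h})-\theta_k(f_{q_0})\}\ge c\,w_*(N)/w(N)\to\infty.$$
By (3.8), the estimate yields a test of $f_{q_0}$ against all these alternatives with both error probabilities at most $1/20$.

On the other hand, the likelihood ratio of the uniform mixture of the alternatives has second moment
$$N^{-2}\sum_{h,h'}(1+J_{hh'})^n,\qquad J_{hh'}=\int_{[0,1]^D}\frac{g_hg_{h'}}{1+q_0}.$$
Always $|J_{hh'}|\le a^2$. If $|h-h'|>N^{1/2}$, integration by parts gives $|J_{hh'}|\le Ca^2N^{-1/2}$. The second moment is thus at most $3N^{-1/4}+\exp(CN^{-1/2}\log N)$, which tends to one. The total variation distance between the two hypotheses tends to zero, a contradiction. □

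We next use an estimate of $\theta_k$ to find a hidden frequency. From now on, limits are taken as $d\to\infty$, and $N=N_d$ is a power of two with $2^{d/D}\le N\le2^{d^2}$.

A *source* with frequency $h\in\mathbb Z_N^D$ and strength $\beta\in[0,1]$ produces independent copies of a pair $(U,b)\in\mathbb Z_N^D\times(\mathbb R/\mathbb Z)$ such that, for every $u$,
$$|N^DP(U=u)-1|\le e^{-d^2/2},\qquad\big|N^DE\{\mathbf e(b);U=u\}-\beta\,\mathbf e(h\cdot u/N)\big|\le e^{-d^2/2}. \tag{3.10}$$

**LEMMA 3.2.** *Suppose $\hat\theta_n$ runs in time $O(n^\tau)$ and has rate $\varepsilon_n$ on $\mathcal F_c(w)$. Let $n=n_d\to\infty$ and $\beta_0=\beta_{0,d}$ satisfy $n\le2^d$, $e^{-d}\le\beta_0\le1$ and*
$$\varepsilon_n=o\{\beta_0^2/w(N)^2\}. \tag{3.11}$$
*Then, for large $d$, a randomized algorithm finds the frequency of any source of strength at least $\beta_0$ with probability at least $3/4$. It uses $nd^{O(1)}$ pairs and time $n^{C_0\tau}d^{O(1)}$, where $C_0$ is absolute. Besides $d$, $n$ and $N$, it is given two numbers of the form $2^{-j}$ with $j\le d^{O(1)}$.*

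**PROOF.** Take $q_0,\eta,B$ from Lemma 3.1. Suppose first that the errors in (3.10) are zero.

*Step 1: simulating a sample.* Let $a$ be a power of two between $c_1/w(N)$ and $2c_1/w(N)$, with $c_1$ small. Choose one uniform $h'\in\mathbb Z_N^D$ and add $h'\cdot U/N$ to every $b$. This makes the frequency, still called $h$, uniform. With probability $1-o(1)$, every integer vector $l\equiv h\pmod N$ has $|l|\ge N^{1/2}$. We condition on such an $h$.

Keep each pair with probability $\frac12+a\cos2\pi b$. Out of $4n$ pairs, at least $n$ are kept with probability $1-o(1)$. A kept $U$ has law $N^{-D}\{1+2a\beta\cos(2\pi h\cdot u/N)\}$.

Draw $\xi$ from $f_0$ and put $Y=(U+\xi)/N$ modulo $\mathbb Z^D$. Comparing Fourier coefficients, and using $\phi_0(2\pi j)=0$ for $j\ne0$, shows that $Y$ has density $1+2g$, where
$$g(x)=a\beta\sum_{l\equiv h\ (\mathrm{mod}\ N)}\phi_0(2\pi l/N)\cos(2\pi l\cdot x).$$
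With probability $1/2$, replace $Y$ by a draw from $1+2q_0$. Finally, put $X=Y+j$ with probability $f_0(Y+j)$, $j\in\mathbb Z^D$. Then $X$ has density $f_{q_0+g}$.

*Step 2: detecting the signal.* By (3.1) and the rapid decrease of $\phi_0$, we have $\|g\|_w\le Caw(N)\le\eta$ when $c_1$ is small.

Some $l\equiv h$ lies in $[-N/2,N/2]^D$, and the Fourier coefficient of $g$ there is at least $ca\beta$. Poincaré's inequality on $[-1,1]^D$, applied $k$ times, gives
$$\theta_k(f_0g)\ge c\int(f_0g)^2\ge c'a^2\beta^2.$$
Since $a\beta_0\ge cN^{-C}$, equation (3.9) shows that
$$\theta_k(f_{q_0+g})-\theta_k(f_{q_0})\ge G:=c''a^2\beta_0^2\qquad\text{if }\beta\ge\beta_0.$$
The difference is zero if $\beta=0$.

Compute $\hat\theta_n$ on the simulated sample and on an independent sample from $f_{q_0}$. Declare a signal if the first value exceeds the second by a given power of two in $[G/4,G/2]$. By (3.8) and (3.11), this distinguishes $\beta=0$ from $\beta\ge\beta_0$ with error probability at most $1/10+o(1)$. The threshold and $a$ are the two numbers in the statement.

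*Step 3: finding the digits.* Return to the original source. Suppose that the residue $h_j^0$ of the coordinate $h_j$ modulo $2^i$ is known. Subtract $h_j^0U_j/N$ from $b$. Then add to $U_j$ an independent uniform element of $(N/2^{i+1})\mathbb Z_N$.

Averaging the character over this subgroup shows that the new source has strength $\beta$ if $2^{i+1}$ divides $h_j-h_j^0$, and strength zero otherwise. A majority of $d$ runs of Steps 1 and 2 therefore gives the next binary digit of $h_j$, with error probability $e^{-cd}$. There are $D\log_2N$ digits in all.

*Step 4: errors and time.* The joint law of a transformed $U$ and the decision to keep it is linear in the quantities in (3.10). Allowing the errors there changes the law of one run by $O(ne^{-d^2/2})=o(1)$ in total variation.

The estimate reads at most $J=O(n^\tau)$ digits of each observation. Each random choice above can be made by comparing uniform variables with explicit elementary functions, using rejection for $f_0$ and $1+2q_0$. Allow $d^2$ trials for each rejection step and work with $2J+d^2$ digits. The uniform variables and the observations have bounded densities. So the probability that any comparison, or any digit read, differs from its exact value is $o(1)$. Each operation costs a fixed power of $J+d$, which gives the stated time. □

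Lattices supply sources. Let $\Gamma^*$ be the dual lattice of $\Gamma$. The *discrete Gaussian law of width* $\sigma$ on a lattice has probabilities proportional to $\exp(-\pi|v|^2/\sigma^2)$.

**LEMMA 3.3.** *Let $m(\Gamma)\ge\mu$ and $8\le K\le d^{O(1)}$. Let $N$ be the least power of two with $N^D\ge(8K)^d$. Let $H:\Gamma\to\mathbb Z_N^D$ be a uniformly random homomorphism, with kernel $\Gamma'$. The following hold for large $d$.*

(a) *With probability at least $1-2^{-d/2}$, $H$ is onto and $m(\Gamma')\ge K\mu$.*

(b) *Suppose $H$ is onto and $\sigma\ge d/\mu$. Let $t=y+z$ with $y\in\Gamma$ and $|z|\le\mu/2$. Given $t$ and discrete Gaussian vectors of width $\sigma$ on $\Gamma'^*$, one can produce, in polynomial time per pair, a source with frequency $H(y)$ and strength $\exp(-\pi\sigma^2|z|^2)$.*

**PROOF.** (a) The map is onto if it is onto modulo 2, which fails with probability at most $2^{D-d}$.

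By packing, at most $(2K+1)^d$ lattice vectors satisfy $0<|x|<K\mu$. Each is $j$ times a primitive vector, with $j<K$. The image of a primitive vector is uniform, so $P\{H(x)=0\}\le(K/N)^D$. The probability that any of these vectors lies in $\Gamma'$ is at most $K^D(3/8)^d$.

(b) For $v\in\Gamma'^*$ there is a unique $u(v)\in\mathbb Z_N^D$ such that
$$x\cdot v\equiv H(x)\cdot u(v)/N\pmod 1\qquad\text{for all }x\in\Gamma.$$
The map $u$ is onto, has kernel $\Gamma^*$, and is computed by integer linear algebra. Put $U=u(v)$ and $b=t\cdot v$ modulo 1. Then $\mathbf e(b)=\mathbf e(H(y)\cdot U/N)\,\mathbf e(z\cdot v)$.

Each fibre of $u$ is a coset $v_0+\Gamma^*$. By Poisson summation,
$$\sum_{v\in v_0+\Gamma^*}e^{-\pi|v|^2/\sigma^2}\mathbf e(z\cdot v)=\sigma^d\det(\Gamma)\sum_{x\in\Gamma}e^{-\pi\sigma^2|x-z|^2}\mathbf e(x\cdot v_0). \tag{3.12}$$
The term $x=0$ of the last sum is the claimed strength. For $x\neq0$ we have $|x-z|\ge|x|/2$. By packing, the other terms total at most
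$$\sum_{j\ge1}(2j+3)^d\exp(-\pi d^2j^2/4)\le\exp(-0.7d^2)$$
in modulus. The same bound holds with $z=0$, and then (3.12) gives the masses of the fibres. Normalizing proves (3.10). □

In the two remaining proofs we are given an instance $(\Gamma,t)$ of the decoding problem, with answer $y$. We may assume that a number $\mu$ with $\mu\le m(\Gamma)\le2\mu$ is known, as are the two numbers in Lemma 3.2. Indeed, LLL reduction leaves $O(d)$ candidates for $\mu$. We can try all the polynomially many combinations, under a common time limit, and return the nearest lattice point found. In particular, $|t-y|\le2\mu/d$.

**PROOF OF THEOREM 2.3(ii).** Suppose that an estimate runs in time $O(n^\tau)$ and has rate $\varepsilon_n=o(r_n)$. Fix a small rational $\delta>0$. We use three known facts.

1. In time $2^{O(\delta d)}$, one can find a nonzero vector within a factor $\gamma=d^{O(1/\delta)}$ of the shortest, in any lattice of rank at most $d$ [Ajtai, Kumar and Sivakumar (2001); Gama and Nguyen (2008)].
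2. The dual of a lattice $\Gamma'$ contains $d$ independent vectors of length at most $d/m(\Gamma')$ [Banaszczyk (1993)].
3. Given a basis with Gram–Schmidt lengths at most $\ell$, one can sample the discrete Gaussian law of any width $\sigma\ge\ell\{\log(2d+4)/\pi\}^{1/2}$ in polynomial time [Brakerski et al. (2013), Lemma 2.3].

Apply Lemma 3.3 with $K=\lceil\gamma d\rceil$. Use fact 1 on successive orthogonal projections of $\Gamma'^*$. By fact 2, this gives a basis of $\Gamma'^*$ whose Gram–Schmidt lengths are at most $\gamma d/(K\mu)\le1/\mu$. We can therefore sample at width $\sigma=d/\mu$. This yields a source with frequency $H(y)$ and strength at least $\beta_0=e^{-4\pi}$.

Take $n=2^{\lfloor\delta d\rfloor}$. Then $\log N\asymp d\log d\asymp\log n\log\log n$, so (3.11) holds. Lemma 3.2 finds $H(y)$.

Choose $y'\in\Gamma$ with $H(y')=H(y)$. The point $t-y'$ is within $2\mu/d$ of $y-y'\in\Gamma'$. The reversed dual of our basis is a basis of $\Gamma'$ with Gram–Schmidt lengths at least $\mu$. The nearest plane algorithm [Babai (1986)] therefore recovers $y-y'$.

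The total time is $2^{O(\tau\delta d)}$, with an absolute constant in the exponent. Since $\delta$ is arbitrary, this contradicts Condition (L). □

That proof used $K$ of polynomial size in $d$. Polynomial weights require constant $K$, and then basis reduction no longer supplies the Gaussian vectors. We produce them one level at a time, using the following result.

**LEMMA 3.4** [Regev (2009), Lemma 3.14]. *There is a polynomial-time quantum algorithm with the following property. It is given a lattice $\Gamma\subset\mathbb R^d$, a number $R<m(\Gamma)/2$, and an oracle that returns the nearest lattice point for points within distance $R$ of $\Gamma$. Its output has the discrete Gaussian law of width $(d/2)^{1/2}/R$ on $\Gamma^*$, up to total variation error $2^{-c_0d}$, where $c_0>0$ is absolute.*

**PROOF OF THEOREM 2.2(ii).** Fix an integer $K\ge8$ and a rational $0<\delta\le\min(1,c_0/2)$. Suppose that
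$$\rho\delta>2(s/D)\log_2(8K)+73/K^2. \tag{3.13}$$
We show that the decoding problem can then be solved in quantum time $2^{C_1\tau\delta d}d^{O(1)}$, with $C_1$ absolute.

Let $N$ be as in Lemma 3.3, and put $n=2^{\lfloor\delta d\rfloor}$ and $\beta_0=\exp(-8\pi d/K^2)$. We have $w(N)=N^{s+o(1)}$ and $16\pi/\log2<73$. Hence (3.13) implies (3.11) for $\varepsilon_n=n^{-\rho}$.

*The tower.* Put $\Gamma_0=\Gamma$. For $0\le i<d$, choose a uniform homomorphism $H_i:\Gamma_i\to\mathbb Z_N^D$ and let $\Gamma_{i+1}$ be its kernel. By Lemma 3.3(a), with probability $1-o(1)$ every $H_i$ is onto and
$$m(\Gamma_i)\ge\mu_i:=K^i\mu,\qquad0\le i\le d.$$
Since $N^i\Gamma\subset\Gamma_i\subset\Gamma$, all these lattices have bases of polynomial bit length. Define
$$R_i=(K/4)^i\,2\mu/d,\qquad\sigma_i=(d/2)^{1/2}/R_i.$$
For large $d$,
$$R_i\le R_{i+1},\qquad R_i<\mu_i/2,\qquad\sigma_{i+1}\mu_i\ge d(2d)^{1/2}/K\ge d,\qquad\pi\sigma_{i+1}^2R_i^2=8\pi d/K^2. \tag{3.14}$$

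*The decoders.* For $i=d,d-1,\dots,0$ we construct a deterministic classical circuit $\mathcal D_i$ that finds the nearest point of $\Gamma_i$ for targets within distance $R_i$. Since $R_d\le4^{-d}m(\Gamma_d)$, LLL reduction and the nearest plane algorithm give $\mathcal D_d$.

Suppose that $\mathcal D_{i+1}$ has been constructed. Use it as the oracle in Lemma 3.4 to draw $nd^{O(1)}$ Gaussian vectors of width $\sigma_{i+1}$ on $\Gamma_{i+1}^*$. Store them, together with a supply of random bits. The circuit $\mathcal D_i$ treats a target $t'=x+z$, where $x\in\Gamma_i$ and $|z|\le R_i$, as follows.

1. It forms the source of Lemma 3.3(b) from $t'$ and the stored vectors. By (3.14), the frequency is $H_i(x)$ and the strength is at least $\beta_0$.
2. It finds $H_i(x)$ by Lemma 3.2 and chooses $x'\in\Gamma_i$ with $H_i(x')=H_i(x)$.
3. It returns $x'+\mathcal D_{i+1}(t'-x')$. This equals $x$, because $x-x'\in\Gamma_{i+1}$ and $|z|\le R_{i+1}$.

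*Correctness on all queries.* The same stored vectors must serve every query made in superposition. All targets that arise, at all levels, have at most $P=d^{O(1)}$ bits, and we may take $P\ge d$. In item 2, take the majority of $CP$ independent runs. With exact Gaussian vectors, the failure probability for each admissible target is then at most $2^{-2P}$. A union bound shows that the stored vectors and bits work for all such targets, except with probability $2^{1-P}$.

Replacing exact Gaussian vectors by the output of Lemma 3.4 changes this probability by at most $nd^{O(1)}2^{-c_0d}$, which is exponentially small. So all the levels are correct with probability $1-o(1)$. Since $R_0=2\mu/d$, the circuit $\mathcal D_0$ solves the given instance.

*Time.* Each $\mathcal D_i$ calls $\mathcal D_{i+1}$ once, so the circuit sizes add over the levels. Converting a classical computation to a reversible circuit has polynomial overhead of absolute degree. Lemma 3.4 is used $nd^{O(1)}$ times. The total time is $n^{C_1\tau}d^{O(1)}$, as claimed.

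*Conclusion.* Let $c$ be the constant in Condition (LQ), and put $c_2=\min\{1,c_0/2,c/(2C_1)\}$. Choose a rational $\delta\in[c_2/(2\tau),c_2/\tau]$. The algorithm above would violate Condition (LQ), so (3.13) must fail for every integer $K\ge8$. Thus
$$\frac{c_2\rho}{2\tau}\le2(s/D)\log_2(8K)+73/K^2.$$
If $s=0$, letting $K\to\infty$ gives a contradiction. If $s>0$, take $K=\lceil8\{1+(D/s)^{1/2}\}\rceil$. The right side is then at most an absolute constant times $(s/D)\log(2+D/s)$, which proves (2.2). □
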